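\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbar}{P_{\bar A}}
\newcommand{\typ}[1]{\mathcal{T}_n(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\title{Error Exponents and Capacity Thresholds for Probabilistic Amplitude Shaping with a Mismatched Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Probabilistic Amplitude Shaping (PAS) a systematic encoder is fed amplitude sequences of one type, while the decoder searches all amplitude sequences and weights them by a memoryless prior. We fix this decoder, with any prior whose support contains that of the type, and optimize over all systematic encoders, including nonlinear ones. For every Discrete Memoryless Channel (DMC) we obtain an error exponent at least as large as Amjad's and as that of random linear codes with the same metric. It can be positive when neither of these is. For channels with positive transition probabilities we prove a single-letter converse. If the capacity $C$ under the type constraint is positive and at most the amplitude entropy, the sign of an explicit margin, when nonzero, decides whether $C$ is achievable with the given prior. For such DMCs with positive margin, our exponent meets the sphere packing bound just below $C$. For amplitude shift keying in Gaussian noise, a decoder with uniform prior loses no rate at any signal-to-noise ratio of at least $0$~dB.
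\end{abstract}

\section{Introduction}
Many channels have a non-uniform optimal input distribution. Probabilistic Amplitude Shaping (PAS) \cite{bss} produces such inputs in two stages: a distribution matcher, for instance one of constant composition \cite{ccdm}, selects the amplitudes, and a systematic encoder supplies the signs as parity. The decoder ignores the constraints imposed by the matcher. It searches the whole code and accounts for shaping only through a memoryless prior $P_A$.

Amjad \cite[Th.~4]{amjad} proved that, for amplitudes of type $\Pbar$, some systematic encoder preceded by a permuter attains an explicit error exponent with this mismatched Maximum A Posteriori (MAP) decoder. The exponent carries the penalty $D(\Pbar\|P_A)$, and rates and useful exponents for $P_A\ne\Pbar$ were left open. B\"ocherer \cite{bocherer17,bocherer23} derived random coding rates and exponents for general metrics. G\"ultekin, Alvarado and Willems \cite{gaw} analyzed random sign codes with a decoder restricted to shaped sequences, and Achtenberg and Raphaeli \cite{ar} had earlier studied shaped subcodes decoded over a larger code. The closest result is due to Merhav and B\"ocherer \cite{mb}. They found the exact exponent of constant composition subcodes of random linear codes for any additive metric. They also showed that a metric tuned to the channel, composition and rate recovers the constant composition random coding exponent, and that their ensemble reaches the mutual information only with a metric equivalent to the true posterior.

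Here we leave the metric as it is and change the encoder. In a random code, an amplitude sequence that is never sent gets its parity in the same way as one that is. We give the unused sequences a deterministic, letter-by-letter parity that depends on their type. Let $\bar H=H(\Pbar)$, let $C>0$ be the capacity under the amplitude type constraint, and call a channel positive if all its transition probabilities or densities are positive. We prove the following.
\begin{itemize}
\item For every Discrete Memoryless Channel (DMC) and every $P_A\gg\Pbar$, there is an encoder without permuter whose exponent is at least that of \cite{amjad}, and at least that of \cite{mb} for the same metric and redundancy (Th.~\ref{th:main}, Corollary~\ref{cor:compare}). It can be positive when neither of them is (Example~\ref{ex:qsc}).
\item For positive channels, all systematic encoders obey a single-letter converse (Th.~\ref{th:conv}). There is an explicit margin $\Delta^*$ such that the mismatch costs no rate if $\Delta^*>0$, whereas no encoder achieves $C$ if $\Delta^*<0$ (Th.~\ref{th:thr}). This is a sharp threshold when $C\le\bar H$.
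\item For positive DMCs with $\Delta^*>0$, our exponent is optimal over all encoders and decoders at all rates $R\le\bar H$ that are below $C$ and sufficiently close to it (Th.~\ref{th:rel}).
\item For Amplitude Shift Keying (ASK) on the Additive White Gaussian Noise (AWGN) channel, $\Delta^*$ is a one-dimensional integral. On an open set of priors the largest achievable rate is the smaller of $\bar H$ and a capacity under an average cost constraint (Th.~\ref{th:awgn}). This set can include priors that cause a strict loss.
\end{itemize}
As in \cite[Th.~4]{amjad}, every sign is a parity symbol and the parity map is arbitrary. Our codes are nonlinear in general, and we make no claim about their decoding complexity.

Sec.~\ref{sec:prelim} fixes the model and recalls the known exponents. Sec.~\ref{sec:ach} contains the coding theorem and Sec.~\ref{sec:conv} the converse. The two are combined in Sec.~\ref{sec:thr} and evaluated for the AWGN channel in Sec.~\ref{sec:awgn}.

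\section{Preliminaries}\label{sec:prelim}
Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $\ip{p}{t}=\sum_a p(a)t(a)$. A finite alphabet $\mc Z$ has at most $(n+1)^{|\mc Z|}$ types of length $n$. The type set $\typ P$ of an $n$-type $P$ satisfies \cite[Ch.~2]{ck}
\begin{align}\label{eq:types}
|\typ P|\le e^{nH(P)},\qquad \frac1{|\typ P|}\le(n+1)^{|\mc Z|}P^n(z^n)\quad\text{for } z^n\in\typ P .
\end{align}

\subsection{PAS Setup}
The memoryless channel $W$ has a finite input alphabet $\mc X=\mc A\times\mc S$, whose elements we write as $x=(a,s)$. It is either a DMC or the \emph{ASK-AWGN channel}, where $\mc A\subset(0,\infty)$, $\mc S=\{\pm1\}$ and $Y=as+Z$ with $Z$ standard normal. In the second case sums over $y$ are integrals. An input distribution $P$ gives the output distribution $PW$ and the mutual information $I(P)$. The symbols $\E_x$ and $\E_P$ denote expectation with input $x$ and with input $X\sim P$.

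Fix a $k$-type $\Pbar$ on $\mc A$ and let $n$ run through the multiples of $k$. The message is $A^n\sim Q_n$, where $\supp Q_n\subseteq\typ\Pbar$. A systematic encoder is a map $f_n(a^n)=(a^n,h_n(a^n))$ with $h_n:\mc A^n\to\mc S^n$. A permuter $\phi$ permutes $\typ\Pbar$ and fixes all other sequences. The channel input is $X^n=f_n(\phi(A^n))$, and the decoder is
\begin{align}\label{eq:dec}
\hat a^n=\argmax_{a^n\in\mc A^n}W^n\big(y^n|f_n(\phi(a^n))\big)P_A^n(a^n),
\end{align}
where $P_A\gg\Pbar$. Its error probability is $P_{e,n}$. All results hold for any rule for breaking ties. Letters with $P_A(a)=0$ are never sent or decoded, so we delete them, and we assume $|\mc A|\ge2$. Put
\begin{align}
q(x,y)=P_A(a)W(y|x),\qquad \ell=\log q,\qquad \ell^n(x^n,y^n)=\sum_{i=1}^n\ell(x_i,y_i).
\end{align}
Since $\phi$ preserves $P_A^n$, rule \eqref{eq:dec} maximizes $\ell^n$ over the code $f_n(\mc A^n)$.

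\begin{definition}[Achievable Rate]
We call $R\ge0$ achievable if some sequence $(Q_n,\phi,h_n)$ has $H(Q_n)/n\to R$ and $P_{e,n}\to0$ under \eqref{eq:dec}. The achievable rates form a closed set, by a diagonal argument. Its maximum is $C_M$, with $C_M=0$ if the set is empty.
\end{definition}
Let $\mc P$ be the set of distributions on $\mc X$ with amplitude marginal $\Pbar$, and put
\begin{align}
\bar H=H(\Pbar),\qquad C=\max_{P\in\mc P}I(P).
\end{align}
By \eqref{eq:types} and Fano's inequality, no decoder supports a rate above $\min\{\bar H,C\}$. In classical mismatched decoding \cite{survey} the decoder searches only the transmitted codewords, on which $P_A^n$ is constant here. Any loss in our setup therefore comes from the unused codewords.

\subsection{Known Error Exponents}
The constant composition random coding exponent is \cite[Eqs.~(38)--(39)]{smg}
\begin{align}\label{eq:Er}
E_r(R,P)=\sup_{0\le\rho\le1,\ \theta>0,\ r:\mc X\to\mathbb R}\left\{-\sum_xP(x)\log\E_x\left[\left(\frac{\sum_{x'}P(x')W(Y|x')^\theta e^{r(x')}}{W(Y|x)^\theta e^{r(x)}}\right)^{\rho}\right]-\rho R\right\}.
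\end{align}
Sums weighted by $P$ run over its support. The exponent is $1$-Lipschitz in $R$. It is positive for $R<I(P)$, as one sees by taking $\theta=1$, $r=0$ and differentiating at $\rho=0$. For a DMC it has the first of the two forms \cite{ck81,smg}
\begin{align}\label{eq:primal}
E_r(R,P)=\min_V\big\{D(V\|W|P)+[I(P,V)-R]^+\big\},\qquad E_{sp}(R,P)=\min_{V:I(P,V)\le R}D(V\|W|P),
\end{align}
where $V$ ranges over channels from $\mc X$ to $\mc Y$. The second form defines the sphere packing exponent. For $R,\delta>0$ and large $n$, uniformly in $P$, every code of type $P$ and rate at least $R+\delta$ has maximal error probability at least $\frac12e^{-n(1+\delta)E_{sp}(R,P)}$ under every decoder \cite[Th.~10.3]{ck}.

For a distribution $P_S$ on $\mc S$, Amjad's theorem gives $P_{e,n}\le(n+1)^{|\mc A|}e^{-nE_{SM}}$ with
\begin{align}\label{eq:ESM}
E_{SM}=\max_{0\le\rho\le1}\left\{-\log\sum_y\Big(\sum_{x}P_S(s)q(x,y)^{\frac1{1+\rho}}\Big)^{1+\rho}\right\}-D(\Pbar\|P_A).
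\end{align}
With $P=\Pbar P_S$, define also
\begin{align}\label{eq:ERC}
E_{RC}=\sup_{0\le\rho\le1,\ \theta>0}\Big\{-\sum_xP(x)\log F(x)\Big\},\qquad
F(x)=\E_x\left[\left(\frac{\sum_{x'}P_S(s')q(x',Y)^\theta}{q(x,Y)^\theta}\right)^{\rho}\right].
\end{align}
For uniform $P_S$ this is the formula of \cite[Th.~1]{mb} for the exact exponent of random linear codes with metric $q$ and redundancy $\log|\mc S|$ per symbol.

\section{Letterwise Parity for Unused Sequences: Coding Theorem and Error Exponent}\label{sec:ach}
For $\sigma:\mc A\to\mc S$ and $t:\mc A\to\mathbb R$ let
\begin{align}
\psi_{\sigma,t}(y)=\max_{a\in\mc A}\big[\ell\big((a,\sigma(a)),y\big)+t(a)\big].
\end{align}
With $p$ ranging over the distributions on $\mc A$, define
\begin{align}\label{eq:EU}
E_U(P)=\inf_p\ \max_\sigma\ \sup_{t,\ \lambda>0}\Big\{\lambda\ip pt-\sum_xP(x)\log\E_x\big[e^{\lambda(\psi_{\sigma,t}(Y)-\ell(x,Y))}\big]\Big\},
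\end{align}
where $e^{-\infty}=0$ and the value $+\infty$ is allowed.

\begin{theorem}\label{th:main}
Let $P\in\mc P$ be an $n$-type and let $|\supp Q_n|\le e^{nR}$. There are a systematic encoder and a permuter for which the decoder \eqref{eq:dec} has
\begin{align}\label{eq:main}
P_{e,n}\le(n+1)^{|\mc X|}e^{-nE_r(R,P)}+(n+1)^{|\mc A|}e^{-nE_U(P)}.
\end{align}
For $R=\bar H$, which covers every $Q_n$, the permuter can be omitted. As $n\to\infty$, the exponent
\begin{align}
E(R,P)=\min\{E_r(R,P),E_U(P)\}
\end{align}
is achievable in this way for every $P\in\mc P$.
\end{theorem}

\begin{proof}
\textbf{Code Construction:}
Let $\mc M=\supp Q_n$ and draw the permuter $\Phi$ uniformly at random. If $R=\bar H$, take instead $\mc M=\typ\Pbar$ and let $\Phi$ be the identity. In both cases $M=|\mc M|\le e^{nR}$. Call the sequences in $\Phi(\mc M)$ \emph{used}. Independently for each used $a^n$, draw $h_n(a^n)$ uniformly from $\{s^n:(a^n,s^n)\in\typ P\}$. For each $n$-type $p$ on $\mc A$, let $\sigma_p$ attain the maximum over $\sigma$ in \eqref{eq:EU}. An unused $a^n$ of type $p$ gets the parity
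\begin{align}\label{eq:letterwise}
h_n(a^n)=\big(\sigma_p(a_1),\dots,\sigma_p(a_n)\big).
\end{align}

\textbf{Encoder and Decoder:} We send $f_n(\Phi(A^n))$ and decode by \eqref{eq:dec}.

\textbf{Analysis:}
Condition on the message and on its codeword $x^n\in\typ P$. The output $Y^n$ is then independent of the rest of the code. Let $\mc E_1$ be the event that another used codeword has metric at least $\ell^n(x^n,Y^n)$, and let $\mc E_2$ be the same event for the unused codewords.

Put $N=|\typ\Pbar|$. Any other sequence in $\typ\Pbar$ is used with probability $(M-1)/(N-1)\le M/N$, and it has $|\typ P|/N$ admissible parities. So each $\tilde x^n\in\typ P\setminus\{x^n\}$ is a used codeword with probability at most $M/|\typ P|$. Hence
\begin{align}
\Pr[\mc E_1|Y^n=y^n]
&\overset{(a)}\le\left(\frac{M}{|\typ P|}\sum_{\tilde x^n\in\typ P}\prod_{i=1}^n\frac{W(y_i|\tilde x_i)^\theta e^{r(\tilde x_i)}}{W(y_i|x_i)^\theta e^{r(x_i)}}\right)^{\rho}\\
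&\overset{(b)}\le(n+1)^{|\mc X|}e^{n\rho R}\prod_{i=1}^n\left(\frac{\sum_{x'}P(x')W(y_i|x')^\theta e^{r(x')}}{W(y_i|x_i)^\theta e^{r(x_i)}}\right)^{\rho},
\end{align}
where
\begin{itemize}
\item (a) combines the union bound with $\min\{1,u\}\le u^\rho$ and the fact that $P_A^n$ and $\sum_ir(\tilde x_i)$ are constant on $\typ P$;
\item (b) applies \eqref{eq:types} and extends the sum to $\mc X^n$.
\end{itemize}
Averaging over $Y^n$ and optimizing $\rho,\theta,r$ gives the first term of \eqref{eq:main}. This part is the usual random coding bound.

For an unused $\tilde a^n$ of type $p$ and any $t$ we have $\sum_it(\tilde a_i)=n\ip pt$, so \eqref{eq:letterwise} gives
\begin{align}
\ell^n\big(f_n(\tilde a^n),y^n\big)\le\sum_{i=1}^n\psi_{\sigma_p,t}(y_i)-n\ip pt .
\end{align}
The right side is the same for all these sequences, so no union bound over them is needed. By the Chernoff bound, the probability that one of them has metric at least $\ell^n(x^n,Y^n)$ is at most
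\begin{align}
e^{-n\lambda\ip pt}\prod_{i=1}^n\E_{x_i}\big[e^{\lambda(\psi_{\sigma_p,t}(Y)-\ell(x_i,Y))}\big].
\end{align}
The infimum of this over $t$ and $\lambda$ is at most $e^{-nE_U(P)}$. Summing over the types $p$ bounds $\Pr[\mc E_2]$ by the second term of \eqref{eq:main}. Thus \eqref{eq:main} holds for the ensemble average, and so for some code.

For general $P\in\mc P$, choose $n$-types $P_n\in\mc P$ that converge to $P$ and eventually have its support. For a fixed support, the expressions in braces in \eqref{eq:Er} and \eqref{eq:EU} are continuous in $(p,P)$ or identically $+\infty$. Their suprema are lower semicontinuous, and an infimum over the compact set of $p$ preserves this property. Hence $\liminf E(R,P_n)\ge E(R,P)$.
\end{proof}

\begin{corollary}\label{cor:compare}
For every $P_S$ we have $E(\bar H,\Pbar P_S)\ge E_{RC}\ge E_{SM}$.
\end{corollary}
\begin{proof}
Let $P=\Pbar P_S$. Both $E_r$ and $E_U$ are nonnegative (take $\rho=0$, and let $\lambda\downarrow0$). Fix $\rho\in(0,1]$ and $\theta>0$. In \eqref{eq:Er} choose $e^{r(x)}=P_A(a)^\theta/\Pbar(a)$ on $\supp P$. The expectation there is at most $\Pbar(a)^\rho F(x)$, and the factor $\Pbar(a)^\rho$ cancels the term $-\rho\bar H$. So $E_r(\bar H,P)\ge E_{RC}$.

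In \eqref{eq:EU} choose $t=0$, $\lambda=\rho\theta$ and a constant map $\sigma\equiv s'$. The expectation there is at most
\begin{align}
F(x,s')=\E_x\Big[\Big(\sum_{a'}q\big((a',s'),Y\big)^\theta\big/q(x,Y)^\theta\Big)^{\rho}\Big].
\end{align}
Replacing the maximum over $s'$ by an average, and using the concavity of $\log u$ and of $u^\rho$, we get
\begin{align}
E_U(P)\ge-\sum_xP(x)\sum_{s'}P_S(s')\log F(x,s')\ge-\sum_xP(x)\log F(x).
\end{align}
So $E_U(P)\ge E_{RC}$. Finally, Jensen's inequality gives
\begin{align}
\sum_xP(x)\log F(x)\le D(\Pbar\|P_A)+\log\sum_xP_A(a)P_S(s)F(x).
\end{align}
For $\theta=1/(1+\rho)$ the last sum is the sum over $y$ in \eqref{eq:ESM}.
\end{proof}

To read off achievable rates we compare the mean metric of the transmitted codeword with that of its unused competitors.

\begin{definition}[Margin]
For positive $W$ and any distribution $P$ on $\mc X$, let
\begin{align}
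L(P)&=\E_P[\ell(X,Y)], & G_\sigma(p,P)&=\inf_t\big\{\E_P[\psi_{\sigma,t}(Y)]-\ip pt\big\},\\
G(p,P)&=\min_\sigma G_\sigma(p,P), & \Delta(P)&=L(P)-\sup_pG(p,P).
\end{align}
\end{definition}
The quantity $G_\sigma$ is the Kantorovich dual of an optimal transport problem between $p$ and $PW$, although we do not use strong duality. It depends on $P$ only through $PW$.

Let $B(y)=\max_x|\ell(x,y)|$. The constants $\beta=\max_x(\E_x[B(Y)^2])^{1/2}$ and $K=2\max_x\E_x[B(Y)^2e^{B(Y)/2}]$ are finite for positive $W$. Adding a constant to $t$ changes neither $G_\sigma$ nor \eqref{eq:EU}, so we may take $\max_at(a)=0$, and then $|\psi_{\sigma,t}|\le B$. Also $\psi_{\sigma,t}\ge\ip pt-B$. It follows that
\begin{align}\label{eq:lip}
|G_\sigma(p,P)|\le\beta,\qquad|G_\sigma(p,P)-G_\sigma(p,P')|\le\beta\|P-P'\|.
\end{align}
In particular $\Delta$ is continuous in $P$. It is continuous in $P_A$ too, since changing $\ell$ by at most $\epsilon$ changes $\Delta$ by at most $2\epsilon$.

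\begin{corollary}\label{cor:rate}
For positive $W$ and $P\in\mc P$,
\begin{align}\label{eq:EUlow}
E_U(P)\ge\lambda\Delta(P)-K\lambda^2\qquad\text{for all }0<\lambda\le1/4.
\end{align}
If $\Delta(P)>0$, every rate $R\le\bar H$ with $R<I(P)$ is achievable with a positive exponent.
\end{corollary}
\begin{proof}
We have $|\psi_{\sigma,t}-\ell|\le2B$ and $e^u\le1+u+\frac12u^2e^{|u|}$. So the expression in braces in \eqref{eq:EU} is at least $\lambda(L(P)-\E_P[\psi_{\sigma,t}]+\ip pt)-K\lambda^2$, which proves \eqref{eq:EUlow}. Now apply Th.~\ref{th:main} with $Q_n$ uniform on $\min\{\lfloor e^{nR}\rfloor,|\typ\Pbar|\}$ sequences.
\end{proof}

\begin{remark}\label{rem:margin}
For positive $W$ and $P=\Pbar P_S$, constant maps $\sigma$ and $t=0$ give
\begin{align*}
\sup_pG(p,P)<\sum_{s}P_S(s)\E_P\Big[\log\sum_aq((a,s),Y)\Big]\le\E_P\big[\log((P_AP_S)W)(Y)\big]\le\E_P[\log (PW)(Y)].
\end{align*}
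The first inequality is strict because a sum of two or more positive terms exceeds their maximum. Therefore
\begin{align}
\Delta(P)>I(P)-\bar H-D(\Pbar\|P_A).
\end{align}
At the usual operating limit $P_A=\Pbar$, $\bar H=I(P)$, the margin is thus positive, and it remains positive for all nearby priors.
\end{remark}

\begin{example}\label{ex:qsc}
Let $\mc A=\mc S=\{0,1\}$ and $\mc Y=\mc X$, with $W(y|x)=3/4$ for $y=x$ and $1/12$ otherwise. Take $\Pbar=(0.9,0.1)$, a uniform prior $P_A$, and $P\in\mc P$ with independent uniform signs. Then $\bar H\approx0.469$ bit and $I(P)\approx0.576$ bit. Up to a constant, $\ell(x,y)=\ind{x=y}\log9$, so $\sigma\equiv0$ and $t=0$ give $\Delta(P)\ge(\frac34-\frac12)\log9$. Hence $E(\bar H,P)>0$, and the whole type set can be sent reliably.

In contrast, $E_{SM}\le E_{RC}=0$ for every $P_S$. Indeed, by symmetry $F(x)$ does not depend on $a$, so $E_{RC}$ is unchanged if $\Pbar$ is replaced by the uniform distribution. After this replacement Corollary~\ref{cor:compare} bounds $E_{RC}$ by $E_r$ at the rate of one bit, which exceeds the channel capacity of about $0.792$ bit.
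\end{example}

\section{Arbitrary Systematic Encoders: Converse}\label{sec:conv}
From now on $W$ is positive. The next lemma shows that $G$ limits how far any parity map can lower the metric of the competitors. Its induction follows the pattern of the coordinatewise proofs of the contraction principle for Rademacher averages \cite{lt,mz}.

\begin{lemma}\label{lem:ext}
Suppose that every $a^n\in\mc A^n$ is the amplitude part of some word in $\mc C\subseteq\mc X^n$. Let $X^n$ have any distribution, let $Y^n$ be the channel output, and let $\Pi_i$ be the conditional distribution of $X_i$ given $Y^{i-1}$. Then for any fixed distributions $p_1,\dots,p_n$ on $\mc A$,
\begin{align}
\E\Big[\max_{c^n\in\mc C}\ell^n(c^n,Y^n)\Big]\ge\sum_{i=1}^n\E\big[G(p_i,\Pi_i)\big].
\end{align}
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$ both sides vanish. For $a\in\mc A$ let
\begin{align}
\mc C_a=\{c^{n-1}:(c^{n-1},(a,s))\in\mc C\text{ for some }s\}.
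\end{align}
Each $\mc C_a$ satisfies the hypothesis at length $n-1$. Put $t(a)=\max_{c^{n-1}\in\mc C_a}\ell^{n-1}(c^{n-1},Y^{n-1})$. Take the first maximizer in a fixed order, and let $\sigma(a)$ be the first $s$ for which $(a,s)$ extends it to a word of $\mc C$. Then $\sigma$ and $t$ are functions of $Y^{n-1}$, and
\begin{align}
\max_{c^n\in\mc C}\ell^n(c^n,Y^n)\ge\psi_{\sigma,t}(Y_n).
\end{align}
Given $Y^{n-1}$, the symbol $Y_n$ has distribution $\Pi_nW$. By the definition of $G$,
\begin{align}
\E\big[\psi_{\sigma,t}(Y_n)\,\big|\,Y^{n-1}\big]\ge G(p_n,\Pi_n)+\sum_ap_n(a)t(a).
\end{align}
Take expectations and apply the induction hypothesis to each $\E[t(a)]$.
\end{proof}

\begin{theorem}\label{th:conv}
Let $W$ be positive and let $R$ be achievable. Then there is a random distribution $\Pi$ on $\mc X$ with $\E[\Pi]\in\mc P$ such that
\begin{align}\label{eq:conv}
R\le\E[I(\Pi)]\qquad\text{and}\qquad\E\big[L(\Pi)-G(p,\Pi)\big]\ge0\quad\text{for every }p.
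\end{align}
\end{theorem}
\begin{proof}
Take a sequence of codes that achieves $R$, and put
\begin{align}
\Gamma_n=\max_{c^n\in f_n(\mc A^n)}\ell^n(c^n,Y^n)-\ell^n(X^n,Y^n).
\end{align}
Then $0\le\Gamma_n\le2\sum_iB(Y_i)$, and $\Gamma_n=0$ whenever decoding is correct. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:gap}
\E[\Gamma_n]\le2n\beta\sqrt{P_{e,n}}.
\end{align}
Since $\E[\ell^n(X^n,Y^n)]=\sum_i\E[L(\Pi_i)]$, Lemma~\ref{lem:ext} with $p_i=p$ yields
\begin{align}\label{eq:c1}
\frac1n\sum_{i=1}^n\E\big[L(\Pi_i)-G(p,\Pi_i)\big]\ge-2\beta\sqrt{P_{e,n}}.
\end{align}
The same conditional distributions control the rate. By Fano's inequality and memorylessness,
\begin{align}\label{eq:c2}
H(Q_n)-o(n)\le I(X^n;Y^n)=\sum_{i=1}^nI(X_i;Y_i|Y^{i-1})=\sum_{i=1}^n\E[I(\Pi_i)].
\end{align}
Let $J$ be an independent uniform index in $\{1,\dots,n\}$. Then $\E[\Pi_J]\in\mc P$, because all transmitted amplitude sequences have type $\Pbar$. The simplex is compact, so $\Pi_J$ converges in law to some $\Pi$ along a subsequence. The functions $I$, $L$ and $G(p,\cdot)$ are continuous, so \eqref{eq:c1} and \eqref{eq:c2} pass to the limit.
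\end{proof}

\section{Prior Mismatch: Capacity Threshold and Optimal Error Exponent}\label{sec:thr}
For a random distribution $\Pi$ with mean $P$ we have
\begin{align}\label{eq:mix}
\E[I(\Pi)]=I(P)-\E\big[D(\Pi W\|PW)\big].
\end{align}
Hence all maximizers $P^*$ of $I$ on the convex set $\mc P$ have the same output distribution. For $P\in\mc P$,
\begin{align}
L(P)=I(P)+\E_P[\log(PW)(Y)]+\ip{\Pbar}{\log P_A},
\end{align}
so they also have the same margin, which we denote by $\Delta^*=\Delta(P^*)$.

\begin{theorem}\label{th:thr}
Let $W$ be positive and $C>0$. If $\Delta^*>0$, then $C_M=\min\{\bar H,C\}$. If $\Delta^*<0$, then $C_M<C$.
\end{theorem}
\begin{proof}
The first claim is Corollary~\ref{cor:rate} with $P=P^*$. For the second, suppose that $C$ is achievable, and take $\Pi$ from Th.~\ref{th:conv} with mean $P\in\mc P$. By \eqref{eq:mix}, $P$ maximizes $I$ and $\Pi W=PW$ almost surely. (This reflects the known behavior of the output statistics of good codes \cite{sv}.) Thus $G(p,\Pi)=G(p,P)$ almost surely. Since $L$ is linear, \eqref{eq:conv} gives $L(P)\ge G(p,P)$ for all $p$, that is, $\Delta^*\ge0$.
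\end{proof}

\begin{theorem}\label{th:rel}
Let $W$ be a positive DMC with $C>0$ and $\Delta^*>0$. There is $R_1<C$ with the following property. If $R_1<R<C$, $R\le\bar H$, and $Q_n$ is uniform on $e^{nR+o(n)}$ sequences, then the least error probability $P^*_{e,n}$ of \eqref{eq:dec} over all systematic encoders and permuters satisfies
\begin{align}
\lim_{n\to\infty}-\frac1n\log P^*_{e,n}=\sup_{P\in\mc P}E(R,P)=\sup_{P\in\mc P}E_{sp}(R,P).
\end{align}
No code of rate $R$ with amplitudes of type $\Pbar$ has a larger exponent under any decoder.
\end{theorem}
\begin{proof}
Let $R_0=\sup_{P\in\mc P}\min_V[D(V\|W|P)+I(P,V)]$. The channel $V(y|x)=(1-\epsilon)W(y|x)+\epsilon(PW)(y)$ has $I(P,V)\le(1-\epsilon)C$ by convexity. Since $W$ is positive, it also has $D(V\|W|P)=O(\epsilon^2)$ uniformly in $P$. So $R_0<C$.

We recall why $E_r(R,P)=E_{sp}(R,P)$ for $R\ge R_0$ and $P\in\mc P$. Suppose a minimizer $V$ for $E_r$ in \eqref{eq:primal} had $I(P,V)>R$. It would then be a local, hence global, minimizer of the convex function $D(V\|W|P)+I(P,V)$, with a value above $R_0$. This is impossible, so $I(P,V)\le R$ and the exponents agree.

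By compactness and continuity there is $R_1\in(R_0,C)$ such that every $P\in\mc P$ with $I(P)\ge R_1$ has $\Delta(P)\ge\Delta^*/2$. By \eqref{eq:EUlow} there is $\eta>0$ with $E_U(P)\ge\eta$ for all these $P$. Increase $R_1$ until $C-R_1\le\eta$. For $R>R_1$, the bound $E_r(R,P)\le[I(P)-R]^+$ now gives $E_r(R,P)\le E_U(P)$ on all of $\mc P$. Hence $E(R,P)=E_{sp}(R,P)$, and Th.~\ref{th:main} proves achievability.

Conversely, take any code and decoder with average error probability $P_{e,n}$. Keep the better half of the messages, and among them those whose codewords have the most frequent type $P\in\mc P$. This subcode has rate $R-o(1)$ and maximal error probability at most $2P_{e,n}$. For $0<2\delta<R-R_0$ and large $n$, the sphere packing bound gives
\begin{align}
4P_{e,n}\ge e^{-n(1+\delta)E_{sp}(R-2\delta,P)}\ge e^{-n(1+\delta)(E_r(R,P)+2\delta)}.
\end{align}
Let $n\to\infty$ and then $\delta\to0$.
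\end{proof}

\begin{remark}
The estimates that determine $R_1$ are uniform under small changes of the positive DMC. Consider a channel with $\bar H=C$ and $\Delta^*>0$. By Remark~\ref{rem:margin}, the second condition follows from the first if $P_A=\Pbar$ and some maximizer is a product distribution. On every sufficiently close channel with $C>\bar H$, Th.~\ref{th:rel} applies at $R=\bar H$. There PAS with the full type set, no permuter and the unmodified MAP metric attains the sphere packing exponent.
\end{remark}

\section{ASK on the AWGN Channel: Achievable Rates}\label{sec:awgn}
Let $\mc A=\{a_1<\dots<a_m\}$ and identify $x=(a,s)$ with $as$. A term of $\ell$ that depends only on $y$ cancels in $L-G_\sigma$ and in $\Gamma_n$. We drop it, recompute $\beta$ accordingly, and work with
\begin{align}
\ell(x,y)=xy+c(|x|),\qquad c(a)=\log P_A(a)-a^2/2.
\end{align}
Let $\psi(y)=\max_a[ay+c(a)]$. Its smallest maximizer $\alpha(y)$ is nondecreasing in $y$. Define a cost and the associated capacity by
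\begin{align}
b(x)=\E[\psi(x+Z)]-x^2-c(|x|),\qquad C_b=\max\{I(P):P\in\mc P,\ \E_P[b(X)]\le0\}.
\end{align}
Since $\psi$ is strictly increasing, $b(a)>b(-a)$.

Distinct shifts of the normal density are linearly independent. By Pinsker's inequality there is therefore $\kappa>0$ with
\begin{align}\label{eq:pinsker}
D(PW\|P'W)\ge\kappa\|P-P'\|^2.
\end{align}
By \eqref{eq:mix} the maximizer $P^*$ is unique, and by symmetry it has independent uniform signs. Let $P^-\in\mc P$ have only negative signs. Put $d_j=a_{j+1}-a_j$ and $\tau_j=(c(a_j)-c(a_{j+1}))/d_j$, and call the prior \emph{regular} if $\tau_1<\dots<\tau_{m-1}$. This is an open condition. It holds for all priors if $m=2$, and for the Maxwell--Boltzmann priors $P_A(a)\propto e^{-\nu a^2/2}$ with $\nu>-1$.

\begin{theorem}\label{th:awgn}
For the ASK-AWGN channel the following hold.
\begin{enumerate}
\item If $\E_{P^-}[b]<0$, then $C_M\ge\min\{\bar H,C_b\}$. If $\E_{P^-}[b]>0$, no rate is achievable.
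\item $\Delta^*=-\E_{P^*}[b]$. If $\Delta^*\ge0$, then $C_M=\min\{\bar H,C\}$. Otherwise $C_M<C$.
\item Every regular prior with $\Delta^*\ge0$ has a neighborhood of priors on which $C_M=\min\{\bar H,C_b\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Coupling Bounds:}
Let $Y\sim PW$. Let $\tilde X$ be jointly distributed with $Y$, take values in $\{a\sigma(a):a\in\mc A\}$, and have $|\tilde X|\sim p$. Since $\psi_{\sigma,t}(Y)\ge\tilde XY+c(|\tilde X|)+t(|\tilde X|)$,
\begin{align}\label{eq:weak}
G_\sigma(p,P)\ge\E[\tilde XY]+\ip pc .
\end{align}
We use the classical monotone coupling. Let $U$ be integrable with a positive symmetric density and distribution function $F_U$. Let $\tilde A\sim p$ be a nondecreasing function of $U$, and let $\tilde X$ be the nondecreasing function of $U$ that has the law of $\tilde A\sigma(\tilde A)$. The function $\Lambda(v)=\int_{1-v}^1F_U^{-1}(w)\,dw$ is strictly concave with $\Lambda(0)=0$, hence subadditive. Write $\tilde X=\int_0^\infty(\ind{\tilde X>u}-\ind{\tilde X<-u})\,du$. The two events are upper and lower tail events of $U$, so by symmetry
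\begin{align}\label{eq:contract}
\E[\tilde XU]=\int_0^\infty\Big(\Lambda\big(\Pr[\tilde X>u]\big)+\Lambda\big(\Pr[\tilde X<-u]\big)\Big)du\ge\int_0^\infty\Lambda\big(\Pr[\tilde A>u]\big)du=\E[\tilde AU].
\end{align}
The inequality is strict if $\tilde X$ takes both signs. Both sides are continuous in $p$.

\textbf{Part 1:}
The choice $\sigma\equiv1$, $t=0$ gives $\Delta(P)\ge-\E_P[b]$. If $\E_{P^-}[b]<0$, each $P\in\mc P$ with $\E_P[b]\le0$ is a limit of the distributions $(1-\epsilon)P+\epsilon P^-$, which have positive margin. Corollary~\ref{cor:rate} gives the lower bound.

For the second claim, fix $x$, put $\tilde A=\alpha(Z-|x|)$, and let $p_x$ be its law. By \eqref{eq:weak} and \eqref{eq:contract} with $U=Z$, for every $\sigma$,
\begin{align}
G_\sigma(p_x,\delta_x)\ge-|x|\,\E[\tilde A]+\E[\tilde AZ]+\ip{p_x}c=\E[\psi(Z-|x|)]=L(\delta_x)+b(-|x|),
\end{align}
where $\delta_x$ is the point mass at $x$. Apply Lemma~\ref{lem:ext} conditionally on $X^n=x^n$, so that $\Pi_i=\delta_{x_i}$, with $p_i=p_{x_i}$. This gives $\E[\Gamma_n]\ge n\E_{P^-}[b]$. If the right side is positive, \eqref{eq:gap} keeps $P_{e,n}$ away from zero.

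\textbf{Part 2:}
Let $p^*$ be the law of $\alpha(Y)$ for $Y\sim P^*W$. By \eqref{eq:weak} and \eqref{eq:contract} with $U=Y$ we have $G(p^*,P^*)\ge\E_{P^*}[\psi(Y)]$. So $\Delta^*\le-\E_{P^*}[b]$, and equality holds. If $\Delta^*\ge0$, then $\E_{P^-}[b]<0$ and $C_b=C$, so Part~1 applies. Otherwise Th.~\ref{th:thr} applies.

\textbf{Part 3:}
Let $P_A$ tend to a fixed regular prior with $\Delta^*\ge0$. All constants below are uniform near this prior. The lower bound holds there by Part~1, so we need the converse.

Let $\hat P$ attain $C_b$. For fixed $\epsilon>0$ the distribution $(1-\epsilon)P^*+\epsilon P^-$ is eventually feasible. Hence $C_b\to C$ and $\hat P\to P^*$. In particular $\hat P$ is eventually positive on $\mc X_0=\supp\Pbar\times\mc S$. The Karush--Kuhn--Tucker conditions give $\lambda\ge0$ and a function $\mu$ with $\lambda\E_{\hat P}[b]=0$ and
\begin{align}
D\big(W(\cdot|x)\big\|\hat PW\big)=\mu(|x|)+\lambda b(x),\qquad x\in\mc X_0 .
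\end{align}
Subtract the equations for $a$ and $-a$. The left side tends to $0$ because $P^*$ is symmetric, while $b(a)-b(-a)$ has a positive limit. So $\lambda\to0$. Averaging the equations over any $P$ on $\mc X_0$ gives
\begin{align}\label{eq:kkt}
I(P)=\E_P[\mu(|X|)]+\lambda\E_P[b]-D(PW\|\hat PW),
\end{align}
and the choice $P=\hat P$ shows that $\ip\Pbar\mu=C_b$.

Let $p$ be the law of $\alpha(Y)$ for $Y\sim\hat PW$. We claim that there is a constant $K'$ such that
\begin{align}\label{eq:quad}
G_\sigma(p,P)\ge\E_P[\psi(Y)]-K'\|P-\hat P\|^2\qquad\text{for all $P$ and all }\sigma\not\equiv-1 .
\end{align}

First let $\sigma\equiv1$. Write $F_P$ for the distribution function of $PW$, and define $\tau_j'$ by $F_P(\tau'_j)=F_{\hat P}(\tau_j)$. By regularity, $\alpha(y)=a_1+\sum_jd_j\ind{y>\tau_j}$. So $\tilde A=a_1+\sum_jd_j\ind{Y>\tau_j'}$ has law $p$ when $Y\sim PW$, and
\begin{align}
\psi(Y)-\tilde AY-c(\tilde A)=\sum_jd_j(Y-\tau_j)\big(\ind{Y>\tau_j}-\ind{Y>\tau'_j}\big).
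\end{align}
The $j$th term is at most $d_j|\tau_j'-\tau_j|$. It is nonzero with probability
\begin{align}\label{eq:mass}
|F_P(\tau_j')-F_P(\tau_j)|=|F_{\hat P}(\tau_j)-F_P(\tau_j)|\le\|P-\hat P\|.
\end{align}
Every $F_P(y)$ lies between $\Pr[Z\le y-a_m]$ and $\Pr[Z\le y+a_m]$, so $|\tau'_j-\tau_j|\le2a_m$. On a bounded interval the densities $PW$ have a common positive lower bound. Hence \eqref{eq:mass} implies $|\tau_j'-\tau_j|=O(\|P-\hat P\|)$. Now \eqref{eq:weak} with $\tilde X=\tilde A$ gives \eqref{eq:quad}.

Next let $\sigma$ be nonconstant. At the limiting prior $p^*$ has full support by regularity, so \eqref{eq:contract} with $U\sim P^*W$ is strict at $p^*$. Since $p\to p^*$, continuity and \eqref{eq:weak} keep $G_\sigma(p,P^*)-\E_{P^*}[\psi(Y)]$ above a positive constant. By \eqref{eq:lip} and $\hat P\to P^*$, there is then $\eta>0$ such that eventually
\begin{align}
G_\sigma(p,P)-\E_P[\psi(Y)]\ge\eta-2\beta\|P-\hat P\|\ge-\frac{\beta^2}\eta\|P-\hat P\|^2.
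\end{align}
This completes the proof of \eqref{eq:quad}.

Near the limiting prior we have $\lambda K'\le\kappa$. Since $L(P)-\E_P[\psi(Y)]=-\E_P[b]$, relations \eqref{eq:pinsker}, \eqref{eq:kkt} and \eqref{eq:quad} give
\begin{align}\label{eq:lagr}
I(P)+\lambda\big[L(P)-G_\sigma(p,P)\big]\le\E_P[\mu(|X|)]
\end{align}
for all $P$ on $\mc X_0$ and $\sigma\not\equiv-1$. The reflection $x\mapsto-x$ exchanges the two constant maps $\sigma$ and preserves $I(P)$, $L(P)$ and the right side. So \eqref{eq:lagr} holds for every $\sigma$, and hence with $G$ in place of $G_\sigma$. The random distribution $\Pi$ of Th.~\ref{th:conv} is supported on $\mc X_0$ almost surely. Averaging \eqref{eq:lagr} over $\Pi$ and using \eqref{eq:conv}, every achievable rate satisfies $R\le\E[I(\Pi)]\le\ip\Pbar\mu=C_b$.
\end{proof}

\begin{corollary}\label{cor:mb}
On the ASK-AWGN channel let $\gamma=\sum_a\Pbar(a)a^2$ be the signal-to-noise ratio, and let $P_A(a)\propto e^{-\nu a^2/2}$. If $\gamma(1-2\nu^2)\ge1$, then $\Delta^*>0$ and $C_M=\min\{\bar H,C\}$. In particular, the uniform prior loses no rate when $\gamma\ge1$, for every constellation and every $\Pbar$.
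\end{corollary}
\begin{proof}
The hypothesis implies $|\nu|<1$. Adding a constant to $c$ does not change $b$, so take $c(a)=-(1+\nu)a^2/2$. Maximizing over all real $a\ge0$ gives $\psi(y)\le(y^+)^2/(2(1+\nu))$, with strict inequality for $y<0$. Under $P^*$ the output is symmetric with second moment $1+\gamma$. Therefore
\begin{align*}
\Delta^*=-\E_{P^*}[b]>\frac{(1-\nu)\gamma}2-\frac{1+\gamma}{4(1+\nu)}=\frac{\gamma(1-2\nu^2)-1}{4(1+\nu)}\ge0 .
\end{align*}
The value of $C_M$ follows from Th.~\ref{th:thr}.
\end{proof}

\begin{remark}
Part~3 of Th.~\ref{th:awgn} includes priors that cause a strict loss. Take 4-ASK ($m=2$) with $\gamma\ge1$ and $C\le\bar H$. These conditions hold, for instance, if $\gamma=1$ and $\bar H$ is at least half a bit. Then $\E_{P^*}[b]$ is a convex function of $\log(P_A(a_1)/P_A(a_2))$. It is negative at $0$ by Corollary~\ref{cor:mb} and tends to $+\infty$ in both directions. So the priors that achieve $C$ form a compact interval, and just outside this interval $C_M=C_b<C$.
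\end{remark}

\section{Future Work}
We have not determined $C_M$ for all parameters. The bounds of Corollary~\ref{cor:rate} and Th.~\ref{th:conv} are not shown to meet in general when $\Delta^*\le0$. In particular, if $\bar H<C$, a negative $\Delta^*$ does not by itself imply a loss. The converse also requires a positive channel. Further questions are whether $E_U$ is optimal when it is smaller than $E_r$, and how much of the gain can be kept with linear parity maps that admit efficient decoding.

\end{document}
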